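# A Short Note on Testing Noisy $k$-XOR by Unit Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bangachev [Ban26] recently showed that noisy $k$-XOR in dimension $n$, with $n^\beta$ samples and noise rate $n^{-\delta}$, can be tested in time $n^{O(k)}$ when $\delta\in(0,1)$ and $\beta>\delta+(k-1)(1-\delta)$. That proof builds an auxiliary multigraph and extracts many edge-disjoint short cycles from it. We give a simpler proof that needs neither step. Start from about $n^\delta$ variables and, for a constant number of rounds, absorb every equation with at most one new variable. The absorbed equations soon outnumber their variables, and so do some $\widetilde O(n^\delta)$ of them. One Gaussian elimination finishes the test.

| Algorithm | Working set of columns | Entries of a row outside the set | Regime |
|---|---|---|---|
| [DJ24, CSZ24] | fixed | none | $\beta>\delta+k(1-\delta)$ |
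| [Ban26] | fixed | two, cancelled along graph cycles | $\beta>\delta+(k-1)(1-\delta)$ |
| This note | growing | at most one | $\beta>\delta+(k-1)(1-\delta)$ |

*Table 1: Three ways to reduce noisy $k$-XOR to a small Gaussian elimination.*

## 1 Introduction

An instance of noisy $k$-XOR is a system of random linear equations over $\mathbb F_2$, each involving $k$ variables, in which a few right-hand sides have been flipped. We ask how many equations an efficient algorithm needs to tell such a system from one with random right-hand sides. As in [Ban26], the sparsity is at most polylogarithmic, the noise is inverse polynomial, and the time budget is $n^{O(k)}$.

**Problem 1 (Testing Noisy $k$-XOR).** Let $2\le k=\widetilde O(1)$ and $m=n^\beta$ with $\beta\le k$. The matrix $A\in\mathbb F_2^{m\times n}$ has independent rows, each uniform among the vectors of weight $k$. Given $(A,y)$, distinguish the following hypotheses with advantage at least $1/100$ in time $n^{O(k)}$:

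- $\mathsf H_0$: $y$ is uniform in $\mathbb F_2^m$ and independent of $A$.
- $\mathsf H_1$: $y=As+e$, where $s$ is uniform in $\mathbb F_2^n$, $e\sim\mathsf{Bern}(\eta)^{\otimes m}$, and $A,s,e$ are independent.

A *cycle* is a nonempty set of rows of $A$ with sum zero. We give a new proof of the following result.

**Theorem 1 ([Ban26]).** *Fix $\delta,\epsilon\in(0,1)$ and let $\beta\ge\delta+(k-1)(1-\delta)+\epsilon$. There is a deterministic algorithm running in time $\mathsf{poly}(m,n)=n^{O(k)}$ that, with probability $1-o(1)$ over $A$, finds a cycle of length $\widetilde O(n^\delta)$. For every constant $\delta'>\delta$, it solves Problem 1 at noise rate $\eta=n^{-\delta'}$ with advantage $1/2-o(1)$.*

For fixed $k$, applying the theorem with a slightly smaller $\delta$ covers the whole regime $\beta>\delta+(k-1)(1-\delta)$, $\eta=n^{-\delta}$. The same slack in the noise exponent appears in [Ban26, Lemma 1.1]. Section 3 removes it for growing $k$ too. That section also recovers the two refinements in [Ban26], namely cycle length $O(n^\delta/\epsilon)$ and worst-case $A$.

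**The Attack: More Rows Than Columns.** We view a row as the set of its $k$ nonzero columns, and count repeated rows separately. Call a set of rows *overdetermined* if it is larger than the set of columns it touches. The following standard observation turns a small overdetermined set into a test.

**Lemma 1.1.** *Let $I$ be an overdetermined set computed from $A$ alone. Gaussian elimination finds a cycle $C\subseteq I$. Given $A$, the bit $\sum_{r\in C}y_r$ equals $1$ with probability $1/2$ under $\mathsf H_0$, and with probability at most $\eta|I|$ under $\mathsf H_1$.*

*Proof.* The rows of $I$ lie in a space of dimension less than $|I|$, so they are dependent. Under $\mathsf H_0$ the bit is a nonempty sum of independent uniform bits. Under $\mathsf H_1$ it equals $\sum_{r\in C}e_r$, and a union bound applies. ∎

**Earlier Work.** Dao and Jain [DJ24] and Chen, Shu and Zhou [CSZ24] take the rows that lie inside a fixed set of $n^\delta$ columns. This gives an overdetermined set when $\beta>\delta+k(1-\delta)$.

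Bangachev, extending an argument of Alon and Feige [AF09] for $k=3$, treats the rows with two entries outside the fixed set as edges of a multigraph. The algorithm passes to a subgraph of large minimum degree, finds a short cycle by breadth-first search, deletes it, and repeats. It then looks for a dependency among the row sums of these graph cycles.

In work on data structures, Golovnev, Gur and Shinkar [GGS21, Theorem 2] proved that, for fixed $k$, small overdetermined sets exist in every matrix at the same exponent. They also reduce to graphs, by induction on $k$, and then repeatedly extract small dense subgraphs.

Our proof runs a single growth process on $A$ itself. Both of its ingredients are old. Setting some columns aside and pivoting on rows with one remaining entry is the rule behind the structured Gaussian elimination heuristic, as in Pomerance and Smith [PS92]. The observation that a subset of $[n]$ cannot keep growing by a factor $n^{\Omega(1)}$ is the usual ball-growing argument, which also underlies the graph Moore bound used in [Ban26]. Our contribution is to combine the two, which makes the reduction to graphs and the repeated extraction unnecessary.

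## 2 The Algorithm

For a set $U$ of columns, write
$$R(U)=\{\text{rows with at most one column outside }U\}.$$
We expect roughly $m(|U|/n)^{k-1}$ such rows. At $|U|=n^\delta$, this exceeds $|U|$ exactly when $\beta>\delta+(k-1)(1-\delta)$, which explains the exponent in the theorem.

**I. Counting Rows.** Put $t=\lceil 2/\epsilon\rceil$, and let $S$ consist of the first $\lceil n^\delta\rceil+k$ columns.

**Lemma 2.1.** *Under the assumptions of Theorem 1, with probability $1-o(1)$,*
$$|R(U)|>n^{1/t}\,|U|\qquad\text{for every set of columns }U\supseteq S.\tag{1}$$

*Proof.* Fix $U\supseteq S$ of size $u$, and draw the columns of a row one at a time. The first lands in $U$ with probability $u/n$. Each of the next $k-2$ does so with conditional probability at least $(u-k)/n\ge n^{\delta-1}$. Thus $|R(U)|$ is binomial with mean at least
$$m\cdot\frac un\cdot n^{-(k-2)(1-\delta)}\ \ge\ n^\epsilon u.$$
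For large $n$ we have $n^{1/t}\le n^\epsilon/2$, so by the Chernoff bound $U$ violates (1) with probability at most $\exp(-n^\epsilon u/8)$. Finally, $\sum_{u\ge1}n^u\exp(-n^\epsilon u/8)=o(1)$. ∎

**II. Unit Propagation.** The rest of the search is deterministic.

**Lemma 2.2.** *Consider any matrix with at most $n$ columns and rows of weight $k\ge2$. If a nonempty set of columns $S$ satisfies (1), then an overdetermined set of at most $2k^t(|S|+1)$ rows can be found in polynomial time.*

*Proof.* Let $U_0=S$. In round $j$, form $U_j$ by adding to $U_{j-1}$ all columns of the rows in $R(U_{j-1})$. In some round $i\le t$,
$$|R(U_{i-1})|>|U_i|.\tag{2}$$
Otherwise (1) gives $|U_j|>n^{1/t}|U_{j-1}|$ for all $j\le t$, and hence $|U_t|>n$.

For each column $v\in U_i\setminus S$, fix one row that brought $v$ in, and call it the *pivot* of $v$. The other columns of this row were present before the round in which $v$ arrived, so different columns have different pivots. There are $|U_i|-|S|$ pivots. By (2), we can therefore choose $|S|+1$ rows of $R(U_{i-1})$ that are not pivots. Put them in $I$. Then, whenever a row of $I$ contains a column outside $S$ whose pivot is not yet in $I$, add that pivot.

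The final set $I$ has one pivot for each column it touches outside $S$, and $|S|+1$ further rows. So it is overdetermined. Each row calls for at most $k$ pivots, and a pivot calls only for pivots from earlier rounds. Hence
$$|I|\le(|S|+1)(1+k+\dots+k^t)\le 2k^t(|S|+1).\qquad∎$$

**III. The Test.** We now prove Theorem 1. Since $t$ is constant and $k=\widetilde O(1)$, Lemmas 2.1 and 2.2 give an overdetermined set of $\widetilde O(n^\delta)$ rows with probability $1-o(1)$. If they do not, answer arbitrarily. Otherwise take the cycle $C$ from Lemma 1.1, and answer $\mathsf H_0$ exactly when $\sum_{r\in C}y_r=1$. The answer is $\mathsf H_0$ with probability $1/2\pm o(1)$ under $\mathsf H_0$, and with probability at most $\widetilde O(n^{\delta-\delta'})+o(1)=o(1)$ under $\mathsf H_1$. ∎

## 3 Some Remarks

**Shorter Cycles and the Exact Noise Rate.** To remove the factor $k^t$, first discard all rows with more than two columns outside $S$. Lemma 2.1 still holds for the remaining rows. In its proof, require draws $2,\dots,k-1$ to land in $S$, which each does with conditional probability at least $(|S|-k)/n\ge n^{\delta-1}$. In Lemma 2.2, each initial row now calls for at most two pivots, and each pivot for at most one more. Therefore
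$$|I|\le(2t+1)(|S|+1)=O(n^\delta/\epsilon),$$
which is the length obtained in [Ban26].

This also handles $\eta=n^{-\delta}$ for every $k=\widetilde O(1)$. If $|C|\le cn^\delta$ for a constant $c$, then under $\mathsf H_1$ and for large $n$ the test bit vanishes with probability
$$\tfrac12+\tfrac12(1-2\eta)^{|C|}\ \ge\ \tfrac12+\tfrac12\exp(-3c).$$
Split the samples into $\lceil\log n\rceil$ nearly equal groups, and run the algorithm on each with $\epsilon/2$ in place of $\epsilon$. Thresholding the fraction of vanishing test bits gives advantage $1-o(1)$.

**Semirandom Instances.** Randomness of $A$ was used only to obtain (1). For an arbitrary $A$ with $m$ rows of weight $k$, we can obtain (1) from the averaging and pruning steps of [Ban26].

A random set of $\ell=\lceil n^\delta\rceil+k$ columns contains any prescribed $k-2$ columns with probability at least $n^{-(k-2)(1-\delta)}$. So for some $S$ of size $\ell$, at least $n^{1+\epsilon}$ rows have at most two columns outside $S$. The method of conditional expectations finds such an $S$. Keep only these rows. While some column outside $S$ lies in fewer than $n^\epsilon/2$ rows, delete it together with those rows. At least $n^{1+\epsilon}/2$ rows survive.

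If fewer than $\ell$ columns survive outside $S$, then any $2\ell$ surviving rows are overdetermined. Otherwise, add $\ell$ of these columns to $S$ to form $S'$. Let $U\supseteq S'$ be a set of surviving columns. Every surviving row that meets $U\setminus S$ belongs to $R(U)$, and meets $U\setminus S$ at most twice. For large $n$, this gives
$$|R(U)|\ \ge\ \frac{n^\epsilon}{4}\,|U\setminus S|\ \ge\ \frac{n^\epsilon}{8}\,|U|\ >\ n^{1/t}|U|.$$
So Lemma 2.2 applies to the surviving matrix and $S'$. By the count in the previous remark, it yields a cycle of length $O(n^\delta/\epsilon)$.

**The Limit of the Method.** For fixed $k$, overdetermined sets cannot give a better exponent. By the union bound used in [GGS21, Proposition 3], the probability that some $u$ columns contain at least $u$ rows of a random $A$ is at most
$$\binom nu\binom mu\Big(\frac un\Big)^{ku}\le\Big(\mathrm e^2\,\frac mn\Big(\frac un\Big)^{k-2}\Big)^u.$$
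When $\beta<\delta+(k-1)(1-\delta)$, the sum over $1\le u\le\widetilde O(n^\delta)$ is $o(1)$. Below the threshold of Theorem 1, an algorithm that finds cycles of this length must therefore find ones with fewer rows than columns.
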